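# A Square-Root Identifiability Law for Blind Beamforming with Two Vandermonde Modes in General Position

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sidiropoulos and Liu proved that an $F$-term trilinear model with Vandermonde factors of heights $I$ and $J$ is identifiable if $I+J+k_{\mathbf C}\ge 2F+2$, where $k_{\mathbf C}\ge1$ is the Kruskal rank of the signal matrix. We derive a deterministic criterion that contains their theorem. For generators in general position whose steering vectors span no further steering vector, it guarantees identifiability within the Vandermonde model for every signal matrix with $\sqrt{IJ}+\sqrt{k_{\mathbf C}}>2\sqrt{F+c}$. The term $c$ is explicit and equals one for $I=J$. For complex generators, the bound on $F$ is optimal to within $I+J+c$, and it is exact when $I=J$ and $\sqrt{k_{\mathbf C}}$ is an integer of the parity of $I$. For the same generators, $I,J\ge3$, and $K\ge3$ snapshots, almost every signal matrix is identifiable whenever equations strictly outnumber unknowns.**

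***Index Terms*—Array signal processing, harmonic retrieval, Hilbert function, joint angle and delay estimation, Kruskal rank, PARAFAC.**

## I. Introduction

A BLIND receiver must recover directions, delays, and signals from the array output alone. With a uniform linear array and oversampled bandlimited pulses, the noiseless data follow a parallel factor (PARAFAC) model in which two of the three factors are Vandermonde [18]. The number of paths that any algorithm can resolve is limited by the uniqueness of this model.

Sidiropoulos and Liu [15, Th. 3] showed that, for distinct nonzero generators, $F$ paths are identifiable if

$$I+J+k_{\mathbf C}\ge 2F+2. \tag{1}$$

Here $I$ and $J$ are the heights of the Vandermonde factors, and $k_{\mathbf C}$ is the Kruskal rank (k-rank) of the signal matrix $\mathbf C$. The guarantee covers every signal matrix of that k-rank, which matters for correlated or finite-alphabet signals. However, it grows with $I+J$, whereas each snapshot has $IJ$ samples. Later results fall into three groups:

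i) Kruskal-type conditions [10], [12] applied to a smoothed or reshaped array [5];

ii) conditions that require a smoothed signal matrix of full column rank, together with their almost-sure versions [9], [11], [16], [17];

iii) results on secant varieties, in which both generators and signals are generic [2], [3], [13].

The first group retains the guarantee over all signals. With two smoothing windows it reaches $2\sqrt F\approx\sqrt{IJ}+k_{\mathbf C}/\sqrt{IJ}$. The second can certify more paths for a particular $\mathbf C$, but its rank hypothesis is not determined by $k_{\mathbf C}$, and with $K$ snapshots it stops near $F=IJK/(1+\sqrt K)^2$. The third comes within about $K$ of the parameter count $IJK/(K+2)$, but it does not say which angles and delays are covered.

The closest work in method is that of Angelini and Chiantini [1]. They use Hilbert functions and a theorem of Davis [6] to obtain a sharp coefficient-independent criterion for a single ternary form. We need a counterpart with two separate degrees that also measures the benefit of several snapshots.

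Our contributions are the following.

- We give a criterion in terms of $k_{\mathbf C}$ and the number of generator pairs on curves of each bidegree (Theorem 1). It contains (1).
- For unambiguous generators in general position (Definitions 2 and 3), we replace the term $k_{\mathbf C}/\sqrt{IJ}$ above by $\sqrt{k_{\mathbf C}}$ (Theorem 2). For complex generators, this is optimal up to the additive error stated in the abstract, and exactly optimal in infinitely many cases (Theorem 3).
- For every such set of generators and $I,J,K\ge3$, we prove identifiability for almost all signals when $F(K+2)<IJK$ (Theorem 4).

### A. Organization

Section II describes the model, and Section III introduces the geometric notions used in the statements. The results are in Section IV, followed by conclusions in Section V. The Appendix contains the proofs and the earlier conditions used for comparison.

### B. Notation

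The Khatri–Rao product is denoted by $\odot$, and $\mathbf A^{(i)}$ consists of the first $i$ rows of $\mathbf A$. The k-rank $k_{\mathbf C}$ is the largest $k$ such that any $k$ columns of $\mathbf C$ are independent.

We write $\mathcal P_{i,j}$ for the $ij$-dimensional space of complex polynomials in $(a,b)$ of degree less than $i$ in $a$ and less than $j$ in $b$. The *bidegree* of a polynomial is its pair of degrees. "Almost all" means outside a proper algebraic subset. For generators, such a subset also has measure zero on the product of unit circles.

## II. Data Model

Throughout, $I,J\ge2$. Let $Z\subset\mathbb C^2$ be a set of $F$ generator pairs $u=(a_u,b_u)$. Let $\mathbf A$ ($I\times F$) and $\mathbf B$ ($J\times F$) be Vandermonde with generators $a_u$ and $b_u$, and let $\mathbf C$ ($K\times F$) have columns $\mathbf c_u$. The data are

$$\mathbf X=(\mathbf A\odot\mathbf B)\mathbf C^T=\sum_{u\in Z}\mathbf v_{I,J}(u)\,\mathbf c_u^T, \tag{2}$$

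where the *steering vector* $\mathbf v_{I,J}(u)$ has entries $a_u^ib_u^j$, $0\le i<I$, $0\le j<J$.

*Definition 1:* Model (2) is *identifiable* if every representation of $\mathbf X$ of this form with at most $F$ terms agrees with (2) up to the order of the terms. Competing generators may be arbitrary complex numbers, and they may repeat.

In incoherent multipath with small delay spread, the data from $M$ antennas, oversampling factor $P$, $N$ symbols, and $r$ rays are [15], [18]

$$\overline{\mathbf X}=(\mathbf F_\phi\odot\mathbf A_\theta)\,\mathbf\Gamma\mathbf J\mathbf S. \tag{3}$$

The Vandermonde matrices $\mathbf F_\phi$ and $\mathbf A_\theta$ carry the delays and angles. The diagonal matrix $\mathbf\Gamma$ holds the path gains, $\mathbf J$ assigns rays to sources, and $\mathbf S$ holds the symbols. This is (2) with $(I,J,K,F)=(P,M,N,r)$ and $\mathbf C^T=\mathbf\Gamma\mathbf J\mathbf S$.

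## III. Background on the Geometry of the Generators

If $a_u=b_u$ for all $u$, then (2) reduces to a linear array of $I+J-1$ sensors. Condition (1) is then essentially the bound of Wax and Ziskind [20]. To go beyond it, we must measure how far $Z$ is from lying on a curve of low degree.

*Definition 2:* Let $\nu(x,y)$ be the largest number of points of $Z$ at which a nonzero polynomial of bidegree at most $(x,y)$ vanishes. The set $Z$ is in *general position* if $\mathbf A^{(i)}\odot\mathbf B^{(j)}$ has k-rank $\min(ij,F)$ for all $1\le i\le I$, $1\le j\le J$.

In general position,

$$\nu(x,y)\le xy+x+y,\qquad 0\le x<I,\quad 0\le y<J. \tag{4}$$

Almost all $Z$ are in general position, because distinct monomials are linearly independent functions.

*Definition 3:* The set $Z$ is *unambiguous* if $\mathbf A\odot\mathbf B$ has full column rank and its range contains no $\mathbf v_{I,J}(u)$ with $u\notin Z$.

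This property is necessary for identifiability, since otherwise a term of (2) could be removed or exchanged. It holds for almost all $Z$ if $F\le IJ-3$. Indeed, the trisecant lemma [4, Prop. 2.6] says that the span of at most $n-d$ general points of an irreducible nondegenerate $d$-dimensional variety in $\mathbb P^n$ meets the variety in no other point. Here $d=2$ and $n=IJ-1$.

## IV. Main Results

We begin with an explicit test for unambiguity.

*Lemma 1:* If the $a_u$ are distinct and $\mathbf A^{(I-1)}\odot\mathbf B$ has full column rank, then $Z$ is unambiguous. In particular, a set in general position is unambiguous if $F\le IJ-\min(I,J)$. ■

Given $k\ge1$, call a pair of integers $(s,t)$ *admissible* if $1\le s\le I$, $1\le t\le J$, and $\nu(s-1,t-1)\ge k-1$. Minimality of a pair refers to the componentwise order.

*Theorem 1:* Let $Z$ be unambiguous, and let $k$ be an integer with $1\le k\le k_{\mathbf C}$. Suppose that

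$$2\nu(x,y)<IJ+k-(I-x)(J-y) \tag{5}$$

for $0\le x<I$, $0\le y<J$. Suppose also that every minimal admissible pair $(s,t)$ satisfies

$$2F<IJ+k-\tfrac12(I-s)(J-t) \tag{6}$$

and

$$2\nu(x,y)<IJ+k-(I-x)(J-y)-(x-s)(y-t) \tag{7}$$

for $s\le x<(I+s)/2$, $t\le y<(J+t)/2$. Then (2) is identifiable. For $k=1$, unambiguity follows from the other hypotheses. ■

*Corollary 1 ([15, Th. 3]):* If the generators are distinct in each mode, $k_{\mathbf C}\ge1$, and (1) holds, then all hypotheses of Theorem 1 hold with $k=k_{\mathbf C}$. ■

*Remark 1:* At $(x,y)=(1,1)$, inequality (5) reads $I+J+k\ge2\nu(1,1)+2$. Thus Theorem 1 imposes (1) only on those paths that lie on one common bilinear curve. In general position there are at most three such paths.

For general position, the criterion yields a single inequality. Put

$$c:=\tfrac14\left(\sqrt{IJ}-\sqrt{(I-2)(J-2)}\right)^2.$$

Then $c\ge1$, with equality for $I=J$.

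*Theorem 2 (Square-Root Law):* Let $Z$ be unambiguous and in general position. Then (2) is identifiable for every $\mathbf C$ with $k_{\mathbf C}\ge1$ and

$$\sqrt{IJ}+\sqrt{k_{\mathbf C}}>2\sqrt{F+c}. \tag{8}$$

■

Since $k_{\mathbf C}\le F$, condition (8) forces $F\le IJ-3$. Hence the hypotheses on $Z$ hold for almost all generators, with an exceptional set that does not depend on $\mathbf C$.

*Theorem 3 (Converse):* Let $s,t$ be positive integers with $I+s$ and $J+t$ even. Suppose that

$$F\ge\tfrac14(I+s)(J+t)-1,\qquad 1\le k\le\min(st,F).$$

For almost all $Z$, there is a $\mathbf C$ with $k_{\mathbf C}=k$ such that (2) has a second $F$-term representation. Its generators are complex, nonzero, and distinct in each mode. ■

*Remark 2:* Let $I=J$ and $k=s^2\le F$, with $I+s$ even. By Theorems 2 and 3, for almost all generators, (8) is necessary and sufficient for identifiability of all signal matrices of k-rank $k$.

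For arbitrary $I,J$ and $k\le IJ$, take the smallest $s\ge\sqrt{kI/J}$ and $t\ge\sqrt{kJ/I}$ of the required parities. With $F^*=(\sqrt{IJ}+\sqrt k)^2/4$, the guarantee holds for $F<F^*-c$ and fails for $F\ge F^*+I+J$.

*Remark 3:* Theorem 2 concerns the worst signal matrix of a given k-rank. For a particular $\mathbf C$, the rank tests of [16], [17] may certify more paths. For $k_{\mathbf C}=1$, the leading term $IJ/4$ agrees with the almost-sure bound in [9].

Wax and Ziskind [20] also considered fixed directions with almost all signals. In that setting we reach the parameter count.

*Theorem 4:* Let $I,J,K\ge3$, and let $Z$ be any unambiguous set in general position. If

$$F(K+2)<IJK, \tag{9}$$

then (2) is identifiable for almost all $\mathbf C\in\mathbb C^{K\times F}$. If $F(K+2)>IJK$, it is identifiable for no $\mathbf C$. ■

Table I compares these results with the earlier conditions listed at the end of the Appendix.

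**Table I.** Largest $F$ covered for $I=J=20$

| Signals | Condition | Generators | $F$ |
|---|---|---|---|
| All with $k_{\mathbf C}=36$ | (1) | distinct | 37 |
| | Kruskal, two windows | general position | 127 |
| | Theorem 2 (optimal) | general position | **167** |
| Almost all, $K=36$ | Full-rank smoothing | almost all | at most 324 |
| | [3], [13] | almost all | 339 |
| | Theorem 4 (optimal) | general position | **378** |

We now return to beamforming. Rays of one source give collinear columns in $\mathbf C$, and Theorem 1 applies with $k=1$.

*Corollary 2:* In (3), let the generators be distinct in each mode, and let $\mathbf\Gamma\mathbf J\mathbf S$ have no zero row. The model is identifiable, even for $N=1$, if $(M+1)(P+1)>4r$ and

$$2\nu(x,y)<(P+1)y+(M+1)x-2xy$$

for $1\le x<(P+1)/2$, $1\le y<(M+1)/2$. ■

When rays fade separately over $N$ time slots, as in [19], $\mathbf C$ holds the fading coefficients. Lemma 1 and Theorem 4 then give the following.

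*Corollary 3:* Let $M,P,N\ge3$ and $r\le MP-\min(M,P)$. Suppose that the generators are in general position and that the fading coefficients have a joint density on $\mathbb C^{N\times r}$. If $N>2r/(MP-r)$, the model is identifiable with probability one. ■

## V. Conclusions

The additive condition (1) is dictated by paths that lie on a common curve of low degree. For unambiguous generators in general position, it can be replaced by the square-root law (8) for all signals. When $I,J,K\ge3$, the parameter count (9) suffices for almost all signals.

These are uniqueness results, and they provide no fitting algorithm. Theorem 4 leaves out $K\le2$ and the case of equality in (9). Our converses use complex generators, so larger thresholds may hold when competing generators must have unit modulus.

## Appendix

*Proof of Lemma 1:* Suppose $\mathbf v_{I,J}(z)=\sum_{u\in Z}\lambda_u\mathbf v_{I,J}(u)$. Then $\sum_u\lambda_u(a_u-a_z)g(u)=0$ for every $g\in\mathcal P_{I-1,J}$. By the rank hypothesis, $\lambda_u(a_u-a_z)=0$ for all $u$. Hence only one $\lambda_u$ is nonzero, and then $z=u$. General position implies distinct generators in each mode, so the last assertion follows, after exchanging the modes if necessary. ■

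*Proof of Theorem 1:* We need three lemmas on a finite nonempty set $U\subset\mathbb C^2$. For $i,j\ge0$, define

$$\mathcal W_{i,j}=\{f\in\mathcal P_{i,j}:f|_U=0\},$$

$$\mathcal R_{i,j}=\Big\{\omega\in\mathbb C^U:\sum_u\omega_uf(u)=0\ \text{ for all } f\in\mathcal P_{i,j}\Big\}.$$

Elements of $\mathcal R_{i,j}$ are called *relations*. Polynomials act on $\mathbb C^U$ by pointwise multiplication. The bigraded Hilbert function of $U$ (see [7]) is

$$h(i,j)=\dim\mathcal P_{i,j}|_U=ij-\dim\mathcal W_{i,j}=|U|-\dim\mathcal R_{i,j}.$$

Put $d_1(i,j)=h(i,j)-h(i-1,j)$ and $d_2(i,j)=h(i,j)-h(i,j-1)$. Multiplication by $a$ maps $\mathcal P_{i,j}|_U/\mathcal P_{i-1,j}|_U$ onto $\mathcal P_{i+1,j}|_U/\mathcal P_{i,j}|_U$, and similarly for $b$. Therefore

$$d_1\text{ is nonincreasing in }i,\qquad d_2\text{ is nonincreasing in }j. \tag{10}$$

The first lemma uses the classical Bezoutian. Its part ii) is a case of Wiebe's lemma [21], which we prove for completeness.

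*Lemma 2 (Bezoutian):* For nonzero $f,g\in\mathcal W_{i,j}$, there is a linear map $\beta:\mathbb C^U\to\mathbb C[a,b]$ with the following properties.

i) $\beta(a\omega)=a\beta(\omega)$ for $\omega\in\mathcal R_{i,j-1}$, and $\beta(b\omega)=b\beta(\omega)$ for $\omega\in\mathcal R_{i-1,j}$.

ii) If $\omega_u\ne0$ and no common factor of $f,g$ vanishes at $u$, then $\beta(\omega)\ne0$.

*Proof:* For $u\in U$, put $\xi=a-a_u$, $\eta=b-b_u$, and

$$f_1=\frac{f(a,b_u)-f(a_u,b_u)}{\xi},\qquad f_2=\frac{f(a,b)-f(a,b_u)}{\eta}.$$

Define $g_1,g_2$ likewise. Then $f=\xi f_1+\eta f_2$ and $g=\xi g_1+\eta g_2$. The polynomial $\Delta_u=f_1g_2-f_2g_1$ satisfies

$$\xi\Delta_u=fg_2-gf_2,\qquad \eta\Delta_u=gf_1-fg_1. \tag{11}$$

Set $\beta(\omega)=\sum_u\omega_u\Delta_u$. As functions of $u$, the polynomials $f_2,g_2$ lie in $\mathcal P_{i,j-1}$, and $f_1,g_1$ lie in $\mathcal P_{i-1,j}$. Summing (11) against $\omega$ proves i).

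For ii), work in the ring of rational functions defined at $u$. This is a unique factorization domain in which $f$ and $g$ are coprime. For $u'\ne u$, one of $a-a_{u'}$ and $b-b_{u'}$ is a unit, so (11) puts $\Delta_{u'}$ in the ideal $(f,g)$. If $\beta(\omega)=0$, we therefore have $\Delta_u=\lambda f+\mu g$ for some $\lambda,\mu$. Substitution in (11) gives

$$f(g_2-\xi\lambda)=g(f_2+\xi\mu),\qquad g(f_1-\eta\mu)=f(g_1+\eta\lambda).$$

Thus $f$ divides $f_2+\xi\mu$ and $f_1-\eta\mu$. Dividing the identity $f=\xi(f_1-\eta\mu)+\eta(f_2+\xi\mu)$ by $f$ and evaluating at $u$ gives $1=0$, a contradiction. ■

Call $(i,j)$ *split* if $\mathcal W_{i,j}\ne0$ and its greatest common divisor (gcd) is nonzero at some point of $U$. Every pair above a split pair is split. The gcd of a nonzero space of polynomials is the gcd of two of its nonzero elements: divide it out, fix one element, and choose the other outside the finitely many proper subspaces of multiples of its irreducible factors.

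The next lemma plays the role that Davis's theorem [6] plays in [1].

*Lemma 3 (Strict Growth):* Suppose that $(i,j)$ is split and that every point of $U$ is in the support of some element of $\mathcal R_{i-1,j-1}$. Then

$$d_1(i,j-1)\ge d_1(i,j)+1,\qquad d_2(i-1,j)\ge d_2(i,j)+1.$$

*Proof:* Choose nonzero $f,g$ that realize the gcd of $\mathcal W_{i,j}$. By Lemma 2, some $\omega\in\mathcal R_{i-1,j-1}$ has $\beta(\omega)\ne0$. Choose $z\in\mathbb C^2$ that shares no coordinate with a point of $U$ and has $f(z)\ne0$ and $\beta(\omega)(z)\ne0$.

The nonzero functional $\beta(\cdot)(z)$ on $\mathcal R_{i-1,j-1}$ vanishes on both subspaces

$$\mathcal S_1=(a-a_z)\mathcal R_{i,j-1},\qquad \mathcal S_2=(b-b_z)\mathcal R_{i-1,j}.$$

An element of $\mathcal S_1\cap\mathcal S_2$ has the form $(a-a_z)(b-b_z)\omega'$, where $\omega'$ annihilates

$$(b-b_z)\mathcal P_{i,j-1}+(a-a_z)\mathcal P_{i-1,j}.$$

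This is the hyperplane of polynomials in $\mathcal P_{i,j}$ that vanish at $z$. The vector $\omega'$ also annihilates $f$, which lies outside this hyperplane. Hence $\omega'\in\mathcal R_{i,j}$. It follows that

$$\dim\mathcal R_{i,j-1}+\dim\mathcal R_{i-1,j}-\dim\mathcal R_{i,j}\le\dim\mathcal R_{i-1,j-1}-1,$$

which is equivalent to each of the claimed inequalities. ■

*Lemma 4 (Product Bound):* If $\mathcal W_{i,j}$ is nonzero with gcd one, then $\dim\mathcal R_{i,j}\le d_1(i,j)\,d_2(i,j)$.

*Proof:* Take $f,g$ coprime in Lemma 2, so that $\beta$ is injective. Put $\mathcal Q=\beta(\mathcal R_{i,j})$. Since $\mathcal R_{i,j}+a\mathcal R_{i,j}\subset\mathcal R_{i-1,j}$,

$$d_1(i,j)\ge\dim(\mathcal Q+a\mathcal Q)-\dim\mathcal Q.$$

Let $E\subset\mathbb Z^2$ be the set of lexicographic leading exponents of $\mathcal Q$, so that $|E|=\dim\mathcal Q$. The leading exponents of $\mathcal Q+a\mathcal Q$ include $E\cup(E+(1,0))$. This union has at least one new element for each second coordinate that occurs in $E$. Hence $E$ has at most $d_1(i,j)$ distinct second coordinates. Likewise, it has at most $d_2(i,j)$ distinct first coordinates. ■

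We now prove the theorem by contradiction.

*Step 1: Reduction.* Let $Z'$ be the set of generator pairs of a different representation, so that $|Z'|\le F$. The set $T=Z\setminus Z'$ is nonempty, because $\mathbf A\odot\mathbf B$ has full column rank.

Let $\mathcal R$ be the space of linear relations among the steering vectors of $Z\cup Z'$, and let $\mathbf C_T$ hold the columns of $\mathbf C$ indexed by $T$. Subtracting the two representations shows that $\mathcal R|_T$ contains the row space of $\mathbf C_T$. In particular $\mathcal R\neq0$. By unambiguity, the restriction $\mathcal R\to\mathbb C^{Z'\setminus Z}$ is injective, and its image contains no unit vector. Therefore

$$\operatorname{rank}\mathbf C_T\le\dim\mathcal R<|Z'\setminus Z|\le|T|.$$

The columns of $\mathbf C_T$ are thus dependent, so $|T|>k$. Let $U$ be the union of the supports of the elements of $\mathcal R$. It contains $T$, since $\mathbf C$ has no zero column. It has three properties:

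- (U1) Every point of $U$ is in the support of an element of $\mathcal R_{I,J}$.
- (U2) $|U|\le2|U\cap Z|$.
- (U3) $\mathcal R_{I,J}$ restricts onto $\mathbb C^{T_0}$ for some $T_0\subset U\cap Z$ with $|T_0|=k$.

We show that (5)–(7) exclude every such $U$. This also proves the last assertion of the theorem. Indeed, if $Z$ is ambiguous, the support of a relation on $Z$ and at most one further point satisfies (U1)–(U3) with $k=1$.

The pair $(I,J)$ is admissible, because $k\le\min(F,IJ)$. Hence (6) holds for some pair, and $2F<IJ+k$. By (U3),

$$|U|\ge h(I,J)+k. \tag{12}$$

If $(i,j)$ is not split, there are two possibilities. Either $\mathcal W_{i,j}=0$ and $h(i,j)=ij$, or $\mathcal W_{i,j}=G\mathcal P_{i-x,j-y}$ for a polynomial $G$ of bidegree $(x,y)$ that vanishes on $U$, with $x<i$ and $y<j$. In the second case,

$$h(i,j)=iy+jx-xy,\quad d_1(i,j)=y,\quad d_2(i,j)=x,\quad |U|\le2\nu(x,y). \tag{13}$$

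If $(I,J)$ were not split, (12) would contradict either $2F<IJ+k$ or (5). So $(I,J)$ is split.

*Step 2: The pair $(d_2(I,J),d_1(I,J))$ is admissible.* Let $G_0$ be the gcd of $\mathcal W_{I,J}$, of bidegree $(x_0,y_0)$. Let $U'=\{u\in U:G_0(u)\ne0\}$, and mark the objects attached to $U'$ by primes. For $x_0\le i\le I$ and $y_0\le j\le J$, we have $\mathcal W_{i,j}=G_0\mathcal W'_{i-x_0,j-y_0}$. Hence

$$d_1(I,J)=y_0+d_1',\qquad d_2(I,J)=x_0+d_2',$$

where $d_1',d_2'$ are evaluated at $(I-x_0,J-y_0)$.

Multiplication by $G_0$ maps $\mathcal R_{I,J}$ into $\mathcal R'_{I-x_0,J-y_0}$. By (U1), (U3), and Lemma 4 applied to $U'$,

$$d_1'd_2'\ge\max(1,|T_0\cap U'|).$$

Some nonzero element of $\mathcal P_{d_2',d_1'}$ therefore vanishes at all but at most one point of $T_0\cap U'$. Its product with $G_0$ vanishes at $k-1$ or more points of $Z$ and has bidegree at most $(d_2(I,J)-1,d_1(I,J)-1)$. Since $d_2(I,J)\le I$ and $d_1(I,J)\le J$, the claim follows.

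Fix a minimal admissible pair with $s\le d_2(I,J)$ and $t\le d_1(I,J)$.

*Step 3: A lower bound on $|U|$.* Put $\ell_1=(I+s)/2$ and $\ell_2=(J+t)/2$. Take an increasing lattice path that runs by unit steps from $(1,1)$ to $(\lfloor\ell_1\rfloor,\lfloor\ell_2\rfloor)$, passes directly to $(\lceil\ell_1\rceil,\lceil\ell_2\rceil)$, and continues by unit steps to $(I,J)$. All its points satisfy $(i-\ell_1)(j-\ell_2)\ge0$.

The first point is not split, and the last is. Let $(i,j)$ be the last point that is not split, and put $p=I-i$, $q=J-j$.

Every $(i',j')$ with $\min(i+1,I)\le i'\le I$ and $j<j'\le J$ lies above the next point of the path, so it is split. Lemma 3 applies there by (U1). With (10), it gives

$$d_1(i',j)\ge d_1(i',J)+q\ge t+q.$$

By (10) again, and by symmetry,

$$d_1(i,j)\ge t+q,\qquad d_2(i,j)\ge s+p. \tag{14}$$

Summing over $i'>i$ gives $h(I,j)-h(i,j)\ge p(t+q)$. Also $h(I,J)-h(I,j)\ge sq$ by (10). Thus (12) yields

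$$|U|\ge h(i,j)+k+tp+sq+pq. \tag{15}$$

*Step 4: Contradiction.* If $\mathcal W_{i,j}=0$, the right side of (15) equals

$$IJ+k-\tfrac12(I-s)(J-t)+2(i-\ell_1)(j-\ell_2).$$

Since $|U|\le2F$, this contradicts (6).

Otherwise (13) holds. Put $X_1=I-x$, $X_2=x-s$, $Y_1=J-y$, and $Y_2=y-t$. By (13) and (14), $0\le p\le\min(X_1,X_2)$ and $0\le q\le\min(Y_1,Y_2)$. Inequality (15) becomes

$$|U|\ge IJ+k-D,\qquad D=X_1Y_1+X_2Y_2-(X_2-p)(Y_2-q).$$

Let $D_0=\frac12(X_1+X_2)(Y_1+Y_2)=\frac12(I-s)(J-t)$. There are three cases.

- If $X_2<X_1$ and $Y_2<Y_1$, then $(x,y)$ is in the range of (7). As $D\le X_1Y_1+X_2Y_2$ and $|U|\le2\nu(x,y)$, (7) is violated.
- If $(X_1-X_2)(Y_1-Y_2)\le0$, then $D\le X_1Y_1+X_2Y_2\le D_0$, and (6) is violated.
- If $X_2>X_1$ and $Y_2>Y_1$, then $(X_2-p)(Y_2-q)\ge(X_2-X_1)(Y_2-Y_1)$. Hence $D\le X_1Y_2+X_2Y_1\le D_0$, and (6) is violated.

This proves the theorem. ■

*Proof of Corollaries 1 and 2:* Distinct generators give $\nu(x,0)\le x$ and $\nu(0,y)\le y$. Hence (5) holds whenever $xy=0$.

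Assume (1). Since $k_{\mathbf C}\le F$, we have $F\le I+J-2$. A product of at most $I-2$ factors $a-a_u$ and at most $J-1$ factors $b-b_u$ can then vanish at any $F-1$ points of $Z$ and not at the remaining one. So Lemma 1 applies. In (6), in (7), and in (5) with $x,y\ge1$, the quantity subtracted from $IJ+k$ is at most $(I-1)(J-1)$. Each right side is thus at least $I+J+k-1>2F$. This proves Corollary 1.

For $k=1$, the only minimal admissible pair is $(1,1)$, and (6) and (7) are the hypotheses of Corollary 2. For $x,y\ge1$, (5) follows from (7) inside the range of (7). Outside that range, $(I-x)(J-y)\le\frac12(I-1)(J-1)$, and (5) follows from (6). ■

*Proof of Theorem 2:* We verify (5)–(7) with $k=k_{\mathbf C}$. Put

$$\Lambda=\sqrt{IJ}+\sqrt k,\qquad \Lambda'=\sqrt{(I-2)(J-2)}+\sqrt k=\Lambda-2\sqrt c.$$

Condition (8) says that $\Lambda^2/2-2c>2F$. We repeatedly use

$$(x_1-x_2)(y_1-y_2)\le(\sqrt{x_1y_1}-\sqrt{x_2y_2})^2, \tag{16}$$

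which holds for nonnegative arguments.

By (4), an admissible pair has $k\le st\le IJ$. The right side of (6) is therefore at least $IJ+k-\frac12(\sqrt{IJ}-\sqrt k)^2=\Lambda^2/2$, which proves (6).

The case $xy=0$ of (5) was treated in the preceding proof. Let $\zeta=\sqrt{xy}>0$. In the range of (7), we have $(x-s)(y-t)\le(\zeta-\sqrt k)^2$. So the right sides of (5) and (7) are both at least

$$\Psi=Iy+Jx+2\zeta\sqrt k-2\zeta^2.$$

- If $2\zeta<\Lambda'$, then (4) gives
$$\Psi-2\nu(x,y)\ge(I-2)y+(J-2)x+2\zeta\sqrt k-4\zeta^2\ge2\zeta(\Lambda'-2\zeta)>0.$$
- If $\Lambda'\le2\zeta\le\Lambda$, then
$$\Psi\ge2\zeta(\Lambda-\zeta)=\Lambda^2/2-2(\Lambda/2-\zeta)^2\ge\Lambda^2/2-2c>2F.$$
- If $2\zeta>\Lambda$, then $(I-x)(J-y)\le\frac14(\sqrt{IJ}-\sqrt k)^2$ by (16). In the range of (7), also $(x-s)(y-t)\le(I-x)(J-y)$. Both right sides are thus at least $\Lambda^2/2>2F$.

Since $\nu(x,y)\le F$, Theorem 1 applies. ■

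*Proof of Theorem 3:* We adapt the complete-intersection construction of [1, Ex. 3.4]. Put $x=(I+s)/2$, $y=(J+t)/2$, and $F_0=xy-1$. Note that $x,y\ge2$.

Take general $f\in\mathcal P_{x,y}$ and $g\in\mathcal P_{x+2,y+2}$. By the theorems of Bertini and Bézout on $\mathbb P^1\times\mathbb P^1$, $f$ is irreducible, and the two curves meet transversally in a set $U$ of

$$(x-1)(y+1)+(x+1)(y-1)=2F_0$$

points, all with finite nonzero coordinates. No two of these points share a coordinate. Indeed, such pairs on the curve $f=0$ form a family of dimension at most one, and each pair imposes two conditions on $g$. Let $\mathcal G$ be a dense Zariski-open set of pairs $(f,g)$ with these properties.

We claim that almost every set $Z_0$ of $F_0$ points lies in such a $U$. Let $\Omega$ be the open set of $F_0$-tuples that impose independent conditions on $\mathcal P_{x,y}$. The triples $(Z_0,f,g)$ with $Z_0\in\Omega$ and $f|_{Z_0}=g|_{Z_0}=0$ form a vector bundle over $\Omega$, which is irreducible.

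For $(f,g)\in\mathcal G$, the only elements of $\mathcal P_{x,y}$ that vanish on $U$ are multiples of $f$, because $2F_0>2(x-1)(y-1)$. So $U$ contains a tuple from $\Omega$. The triples with $(f,g)\in\mathcal G$ thus form a nonempty open subset of the bundle, and the claim follows.

The Euler–Jacobi formula (the global residue theorem [8, Ch. 5]) says the following. If two curves meet transversally and only at finite points, then $\sum_{u\in U}\varphi(u)/\mathrm{Jac}(u)=0$ whenever the bidegree of $\varphi$ is at most the sum of their bidegrees minus $(2,2)$. Here $\mathrm{Jac}$ is the Jacobian determinant of $(f,g)$. In our case the bound is $(I+s-2,J+t-2)$, so

$$\sum_{u\in U}\frac{\mathbf v_{I,J}(u)\,\mathbf v_{s,t}(u)^T}{\mathrm{Jac}(u)}=\mathbf 0. \tag{17}$$

Let $Z$ consist of a general $Z_0$ and $F-F_0$ further general points, and let $\mathbf R$ be a general $k\times st$ matrix. Set $\mathbf c_u=\mathbf R\mathbf v_{s,t}(u)/\mathrm{Jac}(u)$ on $U$, and $\mathbf c_u=\mathbf R\mathbf v_{s,t}(u)$ on $Z\setminus Z_0$. Any $k$ of the vectors $\mathbf v_{s,t}(u)$, $u\in Z$, are independent, so $k_{\mathbf C}=k$. By (17), the terms of (2) indexed by $Z_0$ can be replaced by the $F_0$ terms indexed by $U\setminus Z_0$, with signals $-\mathbf c_u$. ■

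*Proof of Theorem 4:* Equation (2) defines a polynomial map $\mathbb C^{F(K+2)}\to\mathbb C^{IJK}$. If $F(K+2)>IJK$, all its nonempty fibers have positive dimension. This proves the second assertion.

Assume (9) and put $w=IJ-F$, so that $Kw>2F$. Write $V_Y$ for the span of the steering vectors of a set $Y$. If $K\ge F$, then for almost all $\mathbf C$ the range of $\mathbf X$ is $V_Z$, and unambiguity gives the result. Assume from now on that $K<F$. Then $w\ge3$.

*Step 1: Reduction.* We may assume that $\mathbf C$ has no zero column. Given a different representation, select a basis from its steering vectors and extend it by points of $Z$. This gives a set $Z'$ of $F$ points with independent steering vectors and $\operatorname{range}\mathbf X\subset V_{Z'}$. We have $Z'\ne Z$, since otherwise a proper subset of $Z$ would represent $\mathbf X$.

Let $e=F-\dim(V_Z\cap V_{Z'})$. Then $1\le e\le w$, where the lower bound is unambiguity. For fixed $Z'$, the compatible matrices $\mathbf C$ form a linear space of codimension $Ke$. It suffices to cover the sets $Z'$ with a given $e$ by finitely many constructible families of dimension less than $Ke$. For $e=w$, the trivial bound $2F$ is enough. So let $e<w$.

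*Step 2: Counting the sets $Z'$.* The space $\mathcal W$ of elements of $\mathcal P_{I,J}$ that vanish on $Z\cup Z'$ has dimension $w-e>0$. Let $G$ be its gcd, of bidegree $(x,y)$. Let $Z_0$ be the set of zeros of $G$ in $Z$, and let $n_0$ be the number of its zeros in $Z'\setminus Z$. Fix the discrete data $e,x,y,Z_0,n_0$, and $Z\cap Z'$. Put

$$x'=I-1-x,\quad y'=J-1-y,\quad m=xy+x+y,\quad \kappa=xy'+x'y.$$

By general position, $G$ lies, up to scale, in a projective space of dimension $\delta=m-|Z_0|\ge0$.

Steering vectors on the curve $G=0$ are annihilated by $G\mathcal P_{I-x,J-y}$, so they span at most $IJ-(I-x)(J-y)=m+\kappa$ dimensions. Hence

$$n_0\le\min(F,m+\kappa). \tag{18}$$

Let $\mathcal L$ be the space of elements of $\mathcal P_{I-x,J-y}$ that vanish on $Z\setminus Z_0$. It contains $\mathcal W/G\ne0$. By general position,

$$\dim\mathcal L=(I-x)(J-y)-F+|Z_0|=w-e_0,\qquad e_0:=\delta+\kappa.$$

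In particular $e_0\le e$.

Let $Y$ be the tuple of points of $Z'\setminus Z$ off the curve. The elements of $\mathcal L$ that vanish on $Y$ form exactly the space $\mathcal W/G$, which has dimension $w-e$ and gcd one. We claim that the tuples with this property form a family of dimension at most $2(e-e_0)$.

To see this, consider the triples $(Y,f,g)$ in which $Y$ is such a tuple and $f,g\in\mathcal L$ are coprime and vanish on $Y$. Coprime polynomials have finitely many common zeros, so these triples form a set of dimension at most $2(w-e_0)$. The fiber over each $Y$ has dimension $2(w-e)$. Subtracting proves the claim.

Choosing $G$, then $n_0$ points on its curve, and then $Y$, we find that the sets $Z'$ form a family of dimension at most

$$\delta+n_0+2(e-e_0).$$

If $G$ is constant, this equals $2e<Ke$. Otherwise it suffices to show that $\delta+n_0<Ke_0$, that is,

$$n_0<(K-1)\delta+K\kappa. \tag{19}$$

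*Step 3: Proof of (19) for $(x,y)\ne(0,0)$.*

- Suppose $m<2\kappa$. Then $n_0<3\kappa\le K\kappa$ by (18).
- Suppose $x'=y'=0$. Then $\kappa=0$, $\dim\mathcal L=1$, and $\delta=w-1$. The case $K=w=3$ would give $F\le4$ and $IJ\le7$, which is excluded. So $(K-2)(w-2)\ge2$, and $(K-1)(w-1)\ge Kw/2>F\ge n_0$.
- Suppose $m\ge2\kappa$ and $(x',y')\ne(0,0)$. We first show that
$$\kappa\ge(x'+1)(y'+1). \tag{20}$$
If $y'=0$, then $y\ge2$ and $\kappa\ge2x'\ge x'+1$. The case $x'=0$ is symmetric. If $x',y'\ge1$, then $m\ge2\kappa$ gives $xy\ge xy'+x'y>0$. Hence $x>x'$ and $y>y'$, so $\kappa\ge2x'y'+x'+y'$, which implies (20).

  By (20), $\kappa\ge\dim\mathcal L=w-\delta-\kappa$. Therefore
$$n_0\le F<Kw/2\le K\delta/2+K\kappa\le(K-1)\delta+K\kappa.$$

This proves (19) and the theorem. ■

*Earlier Conditions Used in Table I:*

- *Kruskal's condition with two windows* [5], [10]. Smoothing yields a three-way array with factors $\mathbf A^{(i)}\odot\mathbf B^{(j)}$, $\mathbf A^{(I-i+1)}\odot\mathbf B^{(J-j+1)}$, and $\mathbf C$. In general position, the condition is
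$$\min(ij,F)+\min\big((I-i+1)(J-j+1),F\big)+k_{\mathbf C}\ge2F+2.$$
The generalization in [12], applied to this array, requires the same inequality when $\operatorname{rank}\mathbf C=k_{\mathbf C}$.
- *Full-rank smoothing* [11], [16], [17]. With complex generators, full column rank of both smoothed factors requires $F\le\min\big(ij,\,K(I-i+1)(J-j+1)\big)$ for some $i,j$.
- *Secant varieties.* Theorem 4.8 of [3], which uses [13], gives identifiability for almost all generators and signals when $F\le IJK/(K+2)-K-3$. Theorem 3.3 of [2] assumes $3F<IJ$.
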